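# A Sharp Privacy Threshold for Local Encoding in Large Symmetric Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The competitive privacy model of Sankar and Poor, in which $K$ symmetrically coupled agents estimate Gaussian states of variance $\sigma^2$ from noisy measurements and public broadcasts, is studied at a fixed nontrivial distortion as $K\to\infty$. Each agent encodes only its own measurements, without interaction or shared secrets. For a fixed coupling $h\neq1$, it is shown that the information about any one state that the broadcasts give to a fixed number $j$ of colluding agents can be made $o(1/K)$ if and only if $(j-1)(1-\sqrt h)^2\sigma^2<1$. The least leakage to a single agent is thus $(1+o(1))/(2K)$ nats, as with no communication. Gaussian test channels exceed this by a factor that is unbounded as the distortion approaches its minimum. For $h=\eta/K$, a threshold appears already for a single agent: local encoding matches a trusted encoder to first order if $\eta>1+\sigma^2$, and does not if $\eta<1+\sigma^2$. The lower bounds hold for all rates and block lengths.

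## I. Introduction

Suppose that $K$ agents, such as the regional operators of a power grid, monitor different parts of one physical system. The measurements $Y_k$ of agent $k$ mix its own state $X_k$ with the states of the others. Broadcasts help each agent remove this interference, but they also inform its competitors. The resulting tradeoff between mean square distortion and mutual information leakage is known as *competitive privacy*.

For two agents, Sankar, Kar, Tandon and Poor [2] showed that Gaussian Wyner–Ziv coding minimizes the leakage. Sankar and Poor [1] treated a symmetric network of $K$ agents. Among schemes built on Gaussian test channels, they found that *local encoding*, in which a broadcast depends only on the sender's measurements, does as well as *progressive encoding*, in which it also depends on earlier broadcasts. Their outer bounds do not meet their inner bounds. Later work has considered incentives [3] and interactive mechanisms [4] for two agents, the CEO problem with an eavesdropper [5], and linear sanitization by many agents under Cramér–Rao criteria [6]. To our knowledge, the least leakage of general local encoders in the model of [1] has not been determined.

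Each agent essentially needs an average of the measurements. Secure aggregation [7], [8] and private simultaneous messages [9] can reveal an average while hiding its terms, but they use secret keys. Keys can be distilled from noisy copies of a common signal, as in Maurer's satellite model [10], [11]. However, against an eavesdropper whose copy is equally good, this takes two-way discussion. Local encoders have neither resource, so one might expect Gaussian test channels to be nearly optimal among them.

We show that this depends on a sharp threshold. Fix the distortion, and let $K\to\infty$. Below the threshold, local encoding makes the leakage of a state to a single agent as small, to first order, as a trusted party could make it. With fixed coupling, the broadcasts then add only $o(1/K)$ to the leakage, also against coalitions of a size that remains below the threshold. Above the threshold, no local code achieves this. Theorem 3 gives the precise statements. As in [1], leakage refers to one state at a time.

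The threshold compares two predictors of $Y_k$. One is the common interference, and the other is $X_k$ together with the adversary's measurements. If the second is better, a message that is informative about the interference is at least as informative about $X_k$. If the first is better, a rapidly varying function of the interference can serve as a common mask. No agent learns this mask, but each can send a very noisy unbiased estimate of it, and this turns out to be enough.

Section II fixes the model and the class of codes. Section III contains the construction, the outer bounds and the threshold, and Section IV discusses what remains open.

## II. Preliminaries

### A. Model and Metrics

As in [1], agent $k$ observes the length-$n$ sequence

$$Y_k=X_k+\sqrt h\sum_{l\neq k}X_l+Z_k,\qquad k=1,\ldots,K,\tag{1}$$

where the $X_k\sim\mathcal N(0,\sigma^2I_n)$ and $Z_k\sim\mathcal N(0,I_n)$ are independent. Variances are per sample, logarithms are natural, and $\|G\|^2=E|G|^2/n$. Each measurement has variance $v+\beta$, and two measurements have covariance $\beta$, where

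$$v=1+(1-\sqrt h)^2\sigma^2,\qquad \beta=\sigma^2\big(2\sqrt h+h(K-2)\big).$$

We write $Y=(Y_1,\ldots,Y_K)$, $\tilde Y_k=Y_k/\sqrt v$, $\hat\tau=\beta/v$ and $\hat\tau_j=(j+1/\hat\tau)^{-1}$. Let $\rho^2$, $\tau$ and $\tau_j$ be the limits of $1-1/v$, $\hat\tau$ and $\hat\tau_j$ as $K\to\infty$, with $\rho>0$. We treat two scalings.

- *Fixed coupling*: $h>0$ is constant and $h\ne1$. Then $\rho^2=1-1/v$, $\tau=\infty$ and $\tau_j=1/j$.
- *Normalized coupling*: $h=\eta/K$ with $\eta>0$, so that the total interference is bounded. Then $\rho^2=\sigma^2/(1+\sigma^2)$ and $\tau=\eta\rho^2$.

*Utility*: Every agent must achieve $\|X_k-\hat X_k\|^2\le D$. We write

$$D=\sigma^2(1-\rho^2+\rho^2d),\qquad 0<d<\tau_1,\qquad a=\frac1d-\frac1{\tau_1}.\tag{2}$$

Section III-A shows that this covers all $D$ strictly between the limiting distortions with full disclosure and with no communication. Throughout, $D$ and $j$ do not depend on $K$.

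*Privacy*: Let $J$ denote all the broadcasts. The *added leakage* to coalitions of size $j$ is

$$\Delta_j=\max_{|C|=j,\ k\notin C}\frac1nI(X_k;J\mid Y_C).$$

Without any broadcast, a set $C\not\ni k$ already learns

$$\frac1nI(X_k;Y_C)=-\frac12\log\Big(1-\frac{h\sigma^2}{\beta+v/|C|}\Big).\tag{3}$$

Multiplied by $K$, this tends to $\frac12(1-\tau_j/\tau)$ for $|C|=j$, and to $\frac12$ for $|C|=K-1$. The largest of the leakages $L_k^{(l)}=\frac1nI(X_k;J,Y_l)$ of [1] equals $\Delta_1$ plus (3) with $|C|=1$.

### B. Communication Protocol

In a *local code*, agent $k$ broadcasts an index $J_k$ from a finite set, computed from $Y_k$ and possibly from independent private randomness. It then estimates $X_k$ from $Y_k$ and $J=(J_1,\ldots,J_K)$. All encoding maps are public.

**Definition 1.** $\Delta_j^*$ is the infimum of $\Delta_j$ over all local codes, of any block length and any rates, that achieve distortion $D$ at every agent.

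## III. Main Results

We begin with three standard facts and a lemma on a random Fourier series of the kind used in [12]. The standard normal density is denoted by $\gamma$.

**Proposition 1.**

(a) (Gebelein [13]) If $A,A'$ are jointly Gaussian and standard, with correlation $r$, then $|\mathrm{Cov}(f(A),f(A'))|\le|r|\,\mathrm{Var}f(A)$.

(b) (Data processing) For laws $\mathsf P,\mathsf Q$ and an event $\mathcal E$, we have $\mathsf P(\mathcal E)\log\frac1{\mathsf Q(\mathcal E)}\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2$.

(c) (Maximum entropy) If $G\sim\mathcal N(0,xI_n)$, then for any $V$,
$$\frac1nI(G;V)\ge-\frac12\log\Big(1-\frac{\|E[G|V]\|^2}{x}\Big)\ge\frac{\|E[G|V]\|^2}{2x}.$$

**Definition 2.** For $b>0$ and $y\in\mathbb R^m$, let

$$\theta(y)=2^{-m/2}\sum_{u\in\{\pm\sqrt{b/m}\}^m}\big(\alpha_u\cos(u\cdot y)+\alpha_u'\sin(u\cdot y)\big),$$

with independent standard Gaussian coefficients. This is a stationary Gaussian field with bounded realizations. Its covariance is $R(z)=E_ue^{iu\cdot z}=\prod_i\cos(z_i\sqrt{b/m})$, where $u$ is uniform.

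**Lemma 1.** Fix $b$ and let $m\to\infty$.

(i) If $z\sim\mathcal N(0,2tI_m)$ and $0<x<t$, then
$$\Pr\{|R(z)|>e^{-bx}\}\le e^{-m\Lambda(x)+o(m)},\qquad \Lambda(x)=\tfrac12\big(\tfrac xt-1-\log\tfrac xt\big)>0.$$

(ii) Let $W,W'$ be jointly Gaussian standard vectors with cross-covariance $\rho^2I_m$. Let $B,B'$ be centered and jointly Gaussian, with variances $e^b-1$ and covariance $\zeta=(e^{b\rho^2}-1)R(y-y')$. For continuous $\psi$ of polynomial growth,

$$E_{W,W'}\,\psi\big(e^{b/2}\theta(y+W),\,e^{b/2}\theta(y'+W')\big)-E_{B,B'}\,\psi\big(\theta(y)+B,\,\theta(y')+B'\big)$$

tends to zero in mean square over $\theta$, uniformly in $y,y'$.

*Proof.* (i) For $\nu>0$, Markov's inequality gives the bound $\big(e^{\nu x}E|\cos(z_1\sqrt{b/m})|^{\nu m/b}\big)^m$. By bounded convergence, the expectation tends to $Ee^{-\nu z_1^2/2}=(1+2t\nu)^{-1/2}$. Take $1+2t\nu=t/x$.

(ii) For $G\sim\mathcal N(0,xI_m)$ and every $z$,

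$$ER(z+G)=e^{-xb/2}R(z),\qquad \mathrm{Var}\,R(z+G)\le E_{u,u'}|e^{xu\cdot u'}-1|\to0,\tag{4}$$

because $|u\cdot u'|\le b$ and $E(u\cdot u')^2=b^2/m$. It suffices to consider sequences of points along which $R(y-y')$ converges.

Take two independent copies $(W_i,W_i')$, $i=1,2$. Given these, the six variables $\theta(y)$, $\theta(y')$, $e^{b/2}\theta(y+W_i)$, $e^{b/2}\theta(y'+W_i')$ are Gaussian with bounded variances. By (4), their covariance matrix approaches in probability that of $\theta(y)$, $\theta(y')$, $\theta(y)+B_i$, $\theta(y')+B_i'$, where the $(B_i,B_i')$ are independent copies of $(B,B')$, independent of $\theta$.

The mean square in question is $E[\delta_1\delta_2]$, where $\delta_i$ is $\psi$ evaluated on copy $i$, minus the second expectation in the statement. In the limiting law, $\delta_1$ and $\delta_2$ are independent and centered given $\theta(y),\theta(y')$. Hence $E[\delta_1\delta_2]\to0$. ∎

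### A. Distortion

Since $\beta>0$, we can use $Y$ and independent randomness to construct a representation $\tilde Y_k=T^*+W_k^*$ in which $T^*\sim\mathcal N(0,\hat\tau I_n)$ and the $W_k^*\sim\mathcal N(0,I_n)$ are independent. Let $\bar T=E[T^*|Y]=\hat\tau_K\sum_l\tilde Y_l$. Gaussian regression gives

$$E[X_k|Y]=\frac{\sigma^2}{\sqrt v}\big((1-\sqrt h)\tilde Y_k-c\,\bar T\big),\qquad c=1-\sqrt h-\sqrt h/\hat\tau.\tag{5}$$

Let $D_{\min}=\|X_1-E[X_1|Y]\|^2$. For any $J$ generated from $Y$, put $\hat d=\|T^*-E[T^*|J,Y_1]\|^2$. By orthogonality,

$$\|X_1-E[X_1|J,Y_1]\|^2=D_{\min}+\frac{\sigma^4c^2}{v}(\hat d-\hat\tau_K).\tag{6}$$

Under both scalings, $\sigma^4c^2/v\to\sigma^2\rho^2$. Without communication, $\hat d=\hat\tau_1$ and the distortion is

$$D_{\max}=\sigma^2\Big(1-\frac{\sigma^2}{v+\beta}\Big)\to\sigma^2(1-\rho^2+\rho^2\tau_1).$$

Thus $D_{\min}\to\sigma^2(1-\rho^2)$, and every code of distortion $D$ satisfies

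$$\hat d\le d+o(1).\tag{7}$$

### B. A One-Bit Local Code

In this subsection we work in an auxiliary model,

$$\tilde Y_k=T+W_k,\qquad W_k=\rho\tilde X_k+\sqrt{1-\rho^2}\,Z_k,\qquad T\sim\mathcal N(\mu,tI_n),\tag{8}$$

where $T$ and the standard Gaussian vectors $\tilde X_k,Z_k$ are independent, and $t>\rho^2$. Agent $0$ is silent and wants to estimate $W_0$. Constants in $O(\cdot)$ are absolute in this subsection.

*Parameters*: Fix a large integer $p$ and set

$$\epsilon=\frac1p,\qquad\lambda=e^{-p^2/2},\qquad\kappa=\frac p4\big(e^{-p^2/4}+e^{-5p^2/4}\big),\qquad q=\Big\lceil\frac{p^3}{\lambda^2\kappa^2}\Big\rceil.$$

Note that $\kappa^2\ge p^2\lambda/16$. Three further parameters $b$, $m$ and $N$ will be taken large, in this order.

The block length is $n=(p+1)m$. The first $m$ coordinates of $y\in\mathbb R^n$ form its *mask part* $y^\circ$, and the rest form its *data part* $y^\bullet$. There are $pqm$ groups of $N$ agents each. Group $s$ is assigned a data coordinate $i(s)$, and every data coordinate is assigned to $q$ groups.

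*Encoding*: For each group, draw independently a field $\theta_s$ as in Definition 2 and a uniform phase $\varphi_s$. Together these form the public codebook $\Omega$. Define

$$F_s(y)=e^{b/2}\theta_s(y^\circ)+\lambda\cdot e^{\epsilon^2/2}\cos(\epsilon y_{i(s)}+\varphi_s)\cdot e^{p^2(e^b-1)/2}\cos\big(pe^{b/2}\theta_s(y^\circ)\big).\tag{9}$$

Agent $k$ of group $s$ sends a bit $J_k=\pm1$ with mean $F_s(\tilde Y_k)/\sqrt N$. If $\sup|F_s|>\sqrt N/2$, it sends a fair bit instead.

Let $\Phi_s(y)=E_WF_s(y+W)$ for standard Gaussian $W$, and write

$$A_s=\theta_s(T^\circ),\qquad g_s=\cos(\epsilon T_{i(s)}+\varphi_s),\qquad f_s(x)=x+\lambda g_s\cos px.$$

The exponential factors in (9) undo the effect of the noise. By Lemma 1(ii), uniformly in $T$ and $\varphi_s$,

$$E_{\theta_s}\big(\Phi_s(T)-f_s(A_s)\big)^2\to0\qquad(m\to\infty).\tag{10}$$

Let $V_s^N$ be the sum of the bits of group $s$, divided by $\sqrt N$. Given $(T,\Omega)$, these sums converge in law as $N\to\infty$ to

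$$V_s=\Phi_s(T)+\xi_s,$$

with independent standard Gaussian $\xi_s$. Each group therefore transmits a mask $A_s$, slightly displaced by the data $g_s$ on the carrier $\cos pA_s$. The leakage will be governed by the posterior mean of this carrier. The useful signal is governed by the derivative of that posterior mean, which is larger by a factor of order $p$.

*Computation of the Error*: Agent $0$ sets $\hat W_i=0$ on the mask coordinates. On the data coordinates it uses the bounded estimate

$$\hat W_i=\frac{2}{q\epsilon\lambda\kappa}\sum_{s:\,i(s)=i}\sin(\epsilon\tilde Y_{0,i}+\varphi_s)\,\sin(pV_s^N/2).$$

A translation of $T$ can be absorbed into the fields and phases without changing their law. The error and the leakage, averaged over $\Omega$, therefore do not depend on $\mu$.

As $N\to\infty$, we may replace $V_s^N$ by $V_s$. For independent standard Gaussian $A$ and $\xi$,

$$E\sin\tfrac{p(A+\xi)}2=0,\qquad E\big[\tfrac p2\cos\tfrac{p(A+\xi)}2\,\cos pA\big]=\kappa.$$

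Taylor's theorem and (10) then give $E[\sin(pV_s/2)\mid T,\varphi_s]=\lambda\kappa g_s+O(p^2\lambda^2)+o(1)$ as $m\to\infty$. Averaging over the phases yields

$$E[\hat W_i\mid T,W_0]=\epsilon^{-1}\sin(\epsilon W_{0,i})+O(p^2e^{-p^2/4})+o(1).$$

Given $(T,W_0)$, the $q$ summands are independent, so the conditional variance is at most $4/(q\epsilon^2\lambda^2\kappa^2)\le4\epsilon$. Also, $|x-\epsilon^{-1}\sin\epsilon x|\le\epsilon^2|x|^3/6$, and the mask coordinates form a fraction less than $\epsilon$ of the block. For every $b$, with $m$ and then $N$ large, we obtain

$$\|\hat W-W_0\|^2=O(\epsilon).\tag{11}$$

*Uncertainty of the Mask*: The broadcasts may carry many nats per coordinate of $T^\circ$. Nevertheless, for large $b$ they do not localize it. We prove this by the second moment method for planted models; see, e.g., [14]. Fix $t'\in(\rho^2,t)$.

**Lemma 2.** For all sufficiently large $b$, the following holds. Let $\mathcal S$ be a set of groups, and let $T'$ be a conditionally independent copy of $T$ given $(\Omega,T^\bullet,V_{\mathcal S})$. Then

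$$\Pr\{|R(T^\circ-T'^\circ)|>e^{-bt'}\}\to0$$

as $m\to\infty$, uniformly in $\mathcal S$.

*Proof.* Condition on $T^\bullet$ and the phases, and let $\pi$ be the law of $T^\circ$. Suppose first that $V_s=f_s(A_s)+\xi_s$ exactly. Put $\gamma_s(z)=E\gamma(z-f_s(A))$, with $A$ standard Gaussian. Let $\mathsf P_0$ be the law under which the fields keep their distribution, while the $V_s$ have densities $\gamma_s$ and are independent of the fields and of one another. Define

$$L(y)=\prod_{s\in\mathcal S}\frac{\gamma\big(V_s-f_s(\theta_s(y))\big)}{\gamma_s(V_s)},\qquad\bar L=\int L\,d\pi.$$

Since $|f_s(x)-x|\le1$, we have

$$\gamma_s(z)\ge e^{-z^2/4-O(1+|z|)},\qquad E\gamma(z-f_s(A))^2\le e^{-z^2/3+O(1+|z|)}.$$

The second quantity divided by the first thus has integral at most an absolute constant $c_0$. Proposition 1(a) gives

$$E_0[L(y)L(y')]\le\big(1+c_0|R(y-y')|\big)^{pqm}.$$

The joint law of the fields, $V_{\mathcal S}$, $T^\circ$ and $T'^\circ$ has density $L(y)L(y')/\bar L$ with respect to $\mathsf P_0\times\pi\times\pi$. Let $\Lambda_0=\Lambda(t')/4$. Under this joint law, the event $\bar L<e^{-\Lambda_0m}$ has probability at most $e^{-\Lambda_0m}$. The probability in the lemma is therefore at most

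$$e^{-\Lambda_0m}+e^{\Lambda_0m}\iint_{|R(y-y')|>e^{-bt'}}\big(1+c_0|R(y-y')|\big)^{pqm}\,\pi(dy)\,\pi(dy').$$

Choose $x_0\in(0,t')$ with $\Lambda(x_0)\ge pq\log(1+c_0)+4\Lambda_0$. Then take $b$ so large that $pqc_0e^{-bx_0}\le\Lambda_0$. By Lemma 1(i), the region $|R|>e^{-bx_0}$ contributes at most $e^{-4\Lambda_0m+o(m)}$ to the integral, and the remaining region at most $e^{-3\Lambda_0m+o(m)}$. For large $m$, the probability is thus at most $2e^{-\Lambda_0m}$.

Now return to $V_s=\Phi_s(T)+\xi_s$. By (10), the divergence of the true law of the fields, $T^\circ$ and $V_{\mathcal S}$ from the law just considered is $\frac12\sum_{s\in\mathcal S}E(\Phi_s(T)-f_s(A_s))^2=o(m)$. By the chain rule, adjoining a second posterior sample to each law at most doubles this divergence. Proposition 1(b) bounds the true probability by $(o(m)+\log2)/(\Lambda_0m-\log2)\to0$. ∎

*Calculation of Leakage*: We proceed in three steps. Let $T'$ be the copy in Lemma 2 when $\mathcal S$ contains all groups. Let $T''$ be the copy when only group $s$ is left out, as in the cavity method [15]. Then $(T,T'')$ is independent of $\theta_s$.

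*Step 1: the limit in $N$.* Let $\Psi_s(y,x)=E_ZF_s(y+\rho x+\sqrt{1-\rho^2}Z)-\Phi_s(y)$, and let agent $k$ belong to group $s$. The other bits $J_{-k}$ are independent of $\tilde X_k$. The divergence between signs with means $m_1$ and $m_0$ is at most $(m_1-m_0)^2/(1-m_0^2)$, and here $|m_0|\le\frac12$. Hence

$$I(\tilde X_k;J|\Omega)=I(\tilde X_k;J_k|J_{-k},\Omega)\le\frac4{3N}\,E\Big(E[\Psi_s(T,\tilde X_k)\mid J_{-k},\tilde X_k,\Omega]\Big)^2.$$

For fixed $\Omega$, the log-likelihood of $J_{-k}$ at $T=y$ is, up to a constant,

$$\sum_{s'}\big(V_{s'}^N\Phi_{s'}(y)-\tfrac12\Phi_{s'}(y)^2\big)+o(1)$$

as $N\to\infty$, uniformly in $y$ and in the bits. The posterior of $T$ thus approaches, in total variation, the posterior given $V$ evaluated at $V^N$. The latter is continuous in its argument, and $V^N$ converges in law to $V$. Since $\sup F_s^2$ is integrable, dominated convergence applies to the average over $\Omega$. Conditioning also on $T^\bullet$ can only increase the mean square. Therefore

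$$\limsup_{N\to\infty}\sum_kI(\tilde X_k;J|\Omega)\le\frac43\sum_sE\,\Gamma_s(T,T'),\tag{12}$$

where

$$\Gamma_s(y,y')=E_{\tilde X}[\Psi_s(y,\tilde X)\Psi_s(y',\tilde X)]=\mathrm{Cov}_{W,W'}\big(F_s(y+W),F_s(y'+W')\big)$$

and $W,W'$ have cross-covariance $\rho^2I_n$.

*Step 2: the limit in $m$.* The points $T$ and $T'$ have the same data part. The two data factors in (9) have mean $g_s$ and covariance

$$w_s=g_s^2\big(\cosh(\epsilon^2\rho^2)-1\big)+(1-g_s^2)\sinh(\epsilon^2\rho^2)\in[0,2\epsilon^2].$$

Put $A'=\theta_s(T'^\circ)$ and $\zeta=(e^{b\rho^2}-1)R(T^\circ-T'^\circ)$. We claim that, up to an error tending to zero in probability,

$$\begin{aligned}\Gamma_s(T,T')={}&\zeta-\lambda g_sp\zeta(\sin pA_s+\sin pA')-\lambda^2g_s^2\cos pA_s\cos pA'\\&+\lambda^2(g_s^2+w_s)\big[\cosh(p^2\zeta)\cos pA_s\cos pA'+\sinh(p^2\zeta)\sin pA_s\sin pA'\big].\end{aligned}\tag{13}$$

With $T''$ in place of $T'$, this follows from Lemma 1(ii) by evaluating the Gaussian expectations over $B,B'$. The divergence of the law of $(\Omega,T,V,T')$ from that of $(\Omega,T,V,T'')$ is

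$$I(T;V_s\mid\Omega,T^\bullet,V_{-s})\le\tfrac12E\Phi_s(T)^2,$$

which is bounded in $m$. By Proposition 1(b), events of vanishing probability under the second law have vanishing probability under the first. This proves the claim.

By Lemma 2, $|\zeta|\le e^{-b(t'-\rho^2)}$ with probability tending to one. This is where $t>\rho^2$ is needed. For large $b$, the right side of (13) is then

$$\lambda^2w_s\cos pA_s\cos pA'+O\big(p^2e^{-b(t'-\rho^2)}\big).$$

The exceptional events are negligible in expectation. Indeed, $(T',\Omega)$ has the law of $(T,\Omega)$, so $E\Gamma_s(T,T')^2\le E\Gamma_s(T,T)^2\le EF_s(T+W)^4$, which is bounded in $m$. With $\mathcal H=(\Omega,T^\bullet,V_{-s})$, it follows that

$$E\Gamma_s(T,T')\le2\lambda^2\epsilon^2\,E\big(E[\cos pA_s\mid\mathcal H,V_s]\big)^2+O\big(p^2e^{-b(t'-\rho^2)}\big)+o(1).\tag{14}$$

*Step 3: the posterior mean of the carrier.* Replace $V_s$ by $V^*=A_s+\xi_s$. By (10), this changes the law of $(A_s,\mathcal H,V_s)$ by at most $\lambda+o(1)$ in total variation. The mean square in (14) is the supremum of $E[2\phi\cos pA_s-\phi^2]$ over functions $\phi(\mathcal H,V_s)$ with $|\phi|\le1$. It therefore changes by $O(\lambda)+o(1)$.

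Let

$$\bar c(z)=E[\cos pA_s\mid V^*=z]=e^{-p^2/4}\cos(pz/2),\qquad\chi_z(x)=(\cos px-\bar c(z))\,\gamma(z-x).$$

Each $\chi_z$ has zero mean under the standard Gaussian law. Hence

$$\begin{aligned}E\big|E[\cos pA_s\mid\mathcal H,V^*]-\bar c(V^*)\big|&=\int E\big|E[\chi_z(A_s)\mid\mathcal H]\big|\,dz\\&\le\int\Big(E\big[\chi_z(\theta_s(T^\circ))\,\chi_z(\theta_s(T''^\circ))\big]\Big)^{1/2}dz\\&\le2\big(E|R(T^\circ-T''^\circ)|\big)^{1/2}\int\big(E\gamma(z-A_s)^2\big)^{1/2}dz,\end{aligned}$$

where the last line uses Proposition 1(a). The final integral is a finite absolute constant, so Lemma 2 makes this $O(e^{-bt'/2})+o(1)$. Since $\bar c^{\,2}\le\lambda$, the mean square in (14) is $O(\lambda+e^{-bt'/2})+o(1)$.

For $b$ and then $m$ large, we now have $E\Gamma_s(T,T')=O(\epsilon^2\lambda^3)$. There are fewer than $qn$ groups, so the right side of (12) is

$$O(nq\epsilon^2\lambda^3)=O(np\lambda/\kappa^2)=O(n\epsilon).$$

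Together with (11), this proves the following lemma.

**Lemma 3.** In the model (8) with $0<\rho<1$ and $t>\rho^2$, for every $\delta>0$ there are a block length $n$, a number $M$ of agents sending one bit each, a random local code and a bounded estimator $\hat W$ such that, for every $\mu$,

$$\|\hat W-W_0\|^2+\frac1n\sum_{k=1}^MI(\tilde X_k;J\mid\Omega)\le\delta.$$

### C. Distributed Protocol

We return to (1) and assume $\rho^2<\tau_j$. Fix $t\in(\rho^2,\tau_j)$ and $\delta>0$, and take the code of Lemma 3. Its parameters do not depend on $K$. In the network, $\tilde Y_k=T+W_k$ with

$$T=\sqrt{h/v}\,\sum_lX_l,\qquad W_k=\frac{(1-\sqrt h)X_k+Z_k}{\sqrt v}.$$

Put $\tilde X_k=\pm X_k/\sigma$, with the sign of $1-\sqrt h$. The variance of $T$ tends to $\tau$.

*One Sub-block*: Consider $M$ speakers and a set $C$ of $j$ other agents, one of whom plays the role of agent $0$. Define the *decoupled model* by keeping the law of $T$, making it independent of the pairs $(\tilde X_k,W_k)$ of these agents, and giving each pair correlation exactly $\rho$. Once $T$ is scaled to unit variance, this is a fixed nondegenerate Gaussian law, and the true covariance matrix converges to its covariance matrix. The two models are therefore at total variation distance $o(1)$ as $K\to\infty$.

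In the decoupled model, $\mathrm{Var}(T|\tilde Y_C)\to\tau_j>t$. For large $K$, we may write $T=\mu+\sqrt t\,G$, with $G$ standard Gaussian and independent of $(\mu,\tilde Y_C)$. A speaker's state is independent of $(\mu,\tilde Y_C)$, so

$$I(\tilde X_k;J\mid\tilde Y_C,\Omega)\le I(\tilde X_k;J\mid\mu,\Omega).$$

The law of $T$ is a mixture of the laws in (8), so the averaged error is also that of Lemma 3. Hence, for some fixed codebook, the error plus the speakers' total added leakage to $C$ is at most $\delta$.

The private randomness can be removed by a standard purification. Replace each speaker's mean function by $\pm1$-valued functions that converge to it weak-$*$ in $L^\infty(\mathbb R^n)$. Given $T$ and the speakers' states, their measurements are independent and have densities. The joint law of $J$, $T$, these states and $\tilde Y_C$ thus converges in total variation.

Since $J$ takes at most $2^M$ values, its conditional entropies are uniformly continuous in total variation. So is the mean square error of a bounded estimator of a standard Gaussian vector. For large $K$, we obtain a deterministic code in the true model with two properties:

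- Every silent agent attains distortion at most $\sigma^2(1-\rho^2+3\delta)$, using the estimate $\pm\sigma\rho\hat W$.
- For every set $C$ of $j$ silent agents, $\frac1nI(X_k;J|Y_C)$ summed over the speakers is at most $3\delta$.

*Distortion and Rate*: Use this code on separate sub-blocks, equally often for every ordered list of $M$ distinct speakers. Let these sub-blocks occupy a fraction $f$ of the samples, with no communication on the rest. A speaker estimates its state by zero. Every agent then has distortion at most

$$f\sigma^2(1-\rho^2+3\delta+M/K)+(1-f)D_{\max}.$$

For any rational $f\in(1-d/\tau_1,1)$, this is below $D$ when $\delta$ is small and $K$ is large. The sum-rate is at most $M/n$ bits per sample.

*Calculation of Leakage*: Fix $C$ and $k\notin C$. Leakage is additive over the independent sub-blocks, which are of three kinds.

1. Agent $k$ speaks and no member of $C$ does. Agent $k$ holds each position of the list in a fraction $1/K$ of the sub-blocks, so these contribute at most $3\delta/K$.
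2. Agent $k$ and a member of $C$ both speak. These form a fraction at most $jM^2/(K(K-1))$, and each leaks at most $M$ bits.
3. Agent $k$ is silent. Then $J$ is a function of $Y_{-k}$. By (3), the added leakage per sample is at most $\frac1nI(X_k;Y_{-k}|Y_C)=(\tau_j/\tau+o(1))/(2K)$.

Letting $\delta\to0$ and $f\to1-d/\tau_1$ gives our inner bound.

**Theorem 1.** Under either scaling, if $\rho^2<\tau_j$, then for every $D$ in (2),

$$\limsup_{K\to\infty}K\Delta_j^*\le\frac{\tau_j}{2\tau}\Big(1-\frac d{\tau_1}\Big).$$

The right side is zero for fixed coupling. Any larger constant is achieved by deterministic local codes whose sum-rate is bounded in $K$.

### D. Outer Bounds

Consider any local code with $K>j$. We use $T^*$, $W_k^*$ and $\hat d$ from Section III-A, and set

$$\hat a=\frac1{\hat d}-\frac1{\hat\tau_1},\qquad a_k=\|E[W_k^*\mid J_k,T^*]\|^2.$$

*Required Precision*: We first show that

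$$\sum_{k=2}^Ka_k\ge\hat a.\tag{15}$$

This is a mean square version of Oohama's lemma for the CEO problem [16]. The vector $\Xi=T^*/\hat\tau-\sum_kW_k^*=(T^*-\bar T)/\hat\tau_K$ is independent of $(Y,J)$. Hence $E[(T^*-E[T^*|J,Y_1])\cdot\Xi]=n$. In this identity, we may replace $\Xi$ by

$$E[\Xi\mid J,Y_1,T^*]=T^*/\hat\tau-W_1^*-\sum_{k\ge2}E[W_k^*\mid J_k,T^*].$$

The terms on the right are orthogonal, so Cauchy–Schwarz gives $1\le\hat d\,(1/\hat\tau_1+\sum_{k\ge2}a_k)$. This is (15).

*Comparison of Predictors*: Let $V$ be side information that is jointly Gaussian with $\tilde Y_k$, i.i.d. over time and independent of the encoder's randomness. Suppose that $\mathrm{Var}(\tilde Y_k|V)=x$. Given $V$, the law of $\tilde Y_k$ is Gaussian with variance $x$, and the distribution of its mean is determined by $x$. Thus $\frac1nH(J_k|V)$ depends only on $x$, and we denote it by $H_k(x)$.

For $|C|=j$ and $k\notin C$, define $r$ by $1-r=\mathrm{Var}(\tilde Y_k|Y_C,X_k)$. Gaussian regression gives

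$$r=\frac{\sigma^4(1-\sqrt h\,j\hat\tau_j)^2}{v\,\mathrm{Var}(X_k|Y_C)}-\hat\tau_j\ \longrightarrow\ \rho^2-\tau_j.\tag{16}$$

Moreover, the predictor $(1-\sqrt h)X_k+\frac1j\sum_{l\in C}Y_l$ of $Y_k$ has error variance $1+v/j$. For every $K$, therefore,

$$r\ge1-1/v-1/j.\tag{17}$$

Suppose that $r\ge0$. For each $k\ge2$ and any such $C$,

$$\Delta_j\ge\frac1nI(X_k;J_k|Y_C)=\big[H_k(1+\hat\tau_j)-H_k(1)\big]+\big[H_k(1)-H_k(1-r)\big].\tag{18}$$

For the first bracket, let $V$ consist of $\tilde Y_1$ and $j-1$ fresh observations of $T^*$ in independent unit Gaussian noise. The bracket equals $\frac1n[H(J_k|V)-H(J_k|T^*)]$. Combining $E[T^*|J,Y_1]$ linearly with the fresh observations estimates $T^*$ with error $(1/\hat d+j-1)^{-1}$. Since $J_2,\ldots,J_K$ and $V$ are independent given $T^*$,

$$\sum_{k\ge2}\big[H_k(1+\hat\tau_j)-H_k(1)\big]\ge\frac1nI(T^*;J_2,\ldots,J_K\mid V)\ge\frac12\log(1+\hat a\hat\tau_j).$$

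For the second bracket, write $W_k^*=\sqrt r\,G+\sqrt{1-r}\,G'$ with independent standard Gaussian $G,G'$. The bracket equals $\frac1nI(G;J_k,T^*)$, and $\|E[G|J_k,T^*]\|^2=ra_k$. By Proposition 1(c), it is at least $-\frac12\log(1-ra_k)$.

Averaging (18) over $k\ge2$, and using convexity and (15), gives (19) below. Its limit follows from (7), (16) and (17).

**Theorem 2.** If $K>j$ and $r\ge0$, every local code satisfies

$$\Delta_j\ge\frac{\log(1+\hat a\hat\tau_j)}{2(K-1)}-\frac12\log\Big(1-\frac{r\hat a}{K-1}\Big).\tag{19}$$

In particular, suppose that $\rho^2>\tau_j$, or that the coupling is fixed and $\rho^2=1/j$. Then for every $D$ in (2),

$$\liminf_{K\to\infty}K\Delta_j^*\ge\frac12\log(1+a\tau_j)+\frac a2(\rho^2-\tau_j)>0.\tag{20}$$

### E. Local vs. Trusted Encoding

A *trusted encoder* sees all of $Y$ and broadcasts an arbitrary randomized function $J$ of it. It can simulate any progressive or multi-round protocol. By Proposition 1(c) and Cauchy–Schwarz,

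$$\sum_{k\ge2}L_k^{(1)}\ge\frac{\big\|E[\sum_{k\ge2}X_k\mid J,Y_1]\big\|^2}{2\sigma^2(K-1)}.$$

Summing (5) over all $k$ gives

$$\Big\|E\Big[\sum_kX_k\,\Big|\,J,Y_1\Big]\Big\|^2=\frac{\sigma^4(1+(K-1)\sqrt h)^2}{\beta}\Big(1-\frac{\hat d}{\hat\tau}\Big),$$

where the first factor is $(1+o(1))K\sigma^2$. Omitting $X_1$ changes the norm by at most $\sigma$. Using (7) and subtracting (3), we find that trusted encoders of distortion $D$ satisfy

$$\liminf_{K\to\infty}K\Delta_1\ge\frac{\tau_1-d}{2\tau}.\tag{21}$$

This constant is the trusted optimum. To approach it, broadcast a fine quantization of $\sum_iY_i$ on a fraction of the samples just above $1-d/\tau_1$. By symmetry, $E[X_k\mid\sum_iY_i,Y_l]$ has variance at most $\sigma^2/(K-1)$ for $k\ne l$. Each such sample therefore adds at most $(\tau_1/\tau+o(1))/(2K)$.

For $j=1$, the constant in Theorem 1 equals that in (21). In contrast, (20) is at least $\frac12\log(\tau_1/d)>\frac12(1-d/\tau_1)$. Finally, the condition $\rho^2<\tau_j$ reads $(j-1)(1-\sqrt h)^2\sigma^2<1$ for fixed coupling, and $\eta>1+\sigma^2$ for normalized coupling with $j=1$. We collect these conclusions.

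**Theorem 3.** Fix $D$ as in (2), and let $K\to\infty$.

(i) For fixed coupling $h\neq1$ and fixed $j\ge1$,
$$K\Delta_j^*\to0\quad\text{if and only if}\quad(j-1)(1-\sqrt h)^2\sigma^2<1.$$
In particular, the infimum of $\max_{k\ne l}L_k^{(l)}$ over local codes is $(1+o(1))/(2K)$.

(ii) For $h=\eta/K$ with $\eta>1+\sigma^2$, $K\Delta_1^*$ converges to the trusted optimum $(\tau_1-d)/(2\tau)$. For $\eta<1+\sigma^2$, its lower limit exceeds $1+\tau$ times that optimum.

**Remark 1.** Consider the test channels $U_k=Y_k+Q_k$ of [1] under fixed coupling. They give $\hat a=(K-1)/(1+\sigma_Q^2/v)$, so the largest noise variance compatible with $D$ is $\sigma_Q^2=(1+o(1))Kv/a$. By (3), the outputs $U_{-k}$ add $o(1/K)$ about $X_k$. Given $(Y_C,U_{-k})$, the variance of $Y_k$ is bounded, and revealing $X_k$ lowers it by $v\rho^2+o(1)$. Hence these channels have

$$K\Delta_j\to a\rho^2/2.$$

Their leakage $L_k^{(l)}$ thus exceeds the optimum by the factor $1+a\rho^2$, which is unbounded as $d\to0$. When $(j-1)(1-\sqrt h)^2\sigma^2\ge1$, however, (20) is at least $a\rho^2/2-a^2/(4j^2)$. In that range, Gaussian test channels are nearly optimal among local codes if the required precision $a$ is small or the coalition is large.

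## IV. Concluding Remarks

We have located the point at which local encoding stops providing the first-order privacy of a trusted party in a large symmetric Gaussian network. The transition is discontinuous. With fixed coupling, the scaled added leakage tends to zero below the threshold, and its lower limit is at least $\frac12\log(1+a/j)$ at the threshold.

The construction is an existence result. It needs a very large network, and we have not estimated how fast the $o(1/K)$ term decays. The exact constant above the threshold and the boundary case $\eta=1+\sigma^2$ are not settled here. Theorem 2 relies on the conditional independence of the broadcasts, so it makes no claim about progressive encoding.
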